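\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A Short Proof of Finite-Time Convergence for Integrated Network
Localization and Formation Maneuver Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Fang, Xie, and Li on
integrated localization and formation maneuver control. Under their two-mode
controller, single-integrator agents on a multi-layer $d\!+\!1$-rooted graph
localize themselves and reach their moving targets in finite time from any
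initial state. The hypotheses are exact measurements, a differentiable target,
$d\!+\!1$ neighbors with affinely independent nominal positions for each
follower, and the nonzero formation scale that the controller needs in order
to be defined. The proof rests on one observation: since the signed power
function is increasing, the Euclidean norm of an agent's error is a Lyapunov
function for all three control laws. When each follower waits until its
neighbors are on target and localized, a sum of powers of these norms falls at
least at a fixed rate until the whole network has converged, which also bounds
the settling time. Convergence under switching on positions alone follows as a
corollary.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{team} of mobile agents with only relative sensors faces two
tasks at once. Its members have to find out where they are, and they have to
move together in a prescribed shape.

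The first task, network localization, becomes linear when each position is
written in barycentric coordinates with respect to neighboring positions
\cite{khan,diao}. The second, formation maneuver control, can exploit the
invariance of such linear relations under affine maps, so that a few leaders
steer the whole formation \cite{lin,zhao}. The two tasks are hard to combine,
because the neighbors of a moving agent may pass through a degenerate
configuration that does not determine its position.

One remedy is persistently exciting motion \cite{han}. Fang, Xie, and Li
\cite{fang} use switching instead. A follower keeps its error bounded until its
neighbors have arrived, and then applies a finite-time law. Their main result
\cite[Theorem~4]{fang} states that the network converges globally in finite
time.\footnote{Numbered references to \cite{fang} are to the extended version.}
Its proof rests on three lemmas and three earlier theorems, listed in
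Table~\ref{tab}. It uses different Lyapunov functions in the two modes and
follows the agents through their switching instants one at a time.
Agent-by-agent arguments are also used for other acyclic formations
\cite{trinh,vu}. The later works \cite{complex,lephan} treat different
controllers, and we know of no other proof of the theorem.

\begin{table*}[t]
\centering
\caption{Comparison with the existing proof of the convergence theorem.}
\label{tab}
\begin{tabular}{p{0.11\textwidth}|p{0.46\textwidth}|p{0.33\textwidth}}
\hline
Step & Proof in \cite{fang} & Proof in this paper\\
\hline
Geometry & Lemma 1, Theorem 1, Lemma 2: rank argument, triangular follower
matrix, Kronecker identity & Lemma~\ref{geo}: barycentric coordinates\\
\hline
Error decay & Lemma 3, Theorems 2 and 3: three Lyapunov functions, a power-sum
inequality, eigenvalue bounds & Lemma~\ref{decay}: the Euclidean norm for all
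three laws\\
\hline
Finite time & A cited finite-time stability lemma, applied successively between
switching instants & Theorem~\ref{main}: one differential inequality for the
whole network\\
\hline
\end{tabular}
\end{table*}

This paper proves the theorem under the hypotheses of \cite{fang}, with the
nonzero scale that is implicit there made explicit (Assumption~\ref{ass}). The
contributions are as follows.
\begin{enumerate}[(1)]
\item The Euclidean norm of the error, which \cite{fang} uses for leaders and
waiting followers, is shown to work in the finite-time mode too. One line of
algebra replaces the matrix estimates.
\item With the switching rule of Definition~\ref{mode}, one function proves
convergence of the entire network and bounds the settling time. This argument
needs no induction on the agents and no switching instants.
\item Convergence under switching on positions alone follows in a few lines.
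Existence of solutions, which \cite{fang} takes for granted, is also verified.
\end{enumerate}

The model, the controllers, and the error variables all come from \cite{fang},
but none of its results is used. Three standard ideas enter the proof: a common
Lyapunov function for several modes \cite{liberzon}, the estimation of a
homogeneous function on the unit sphere \cite{bhat05}, and the use of a
fractional power of a Lyapunov function to bound the remaining time
\cite{bhat00}. The last idea is applied to switched systems in \cite{garg}.

Section~\ref{problem} fixes the setting, and Section~\ref{disp} supplies the
geometry. Section~\ref{modes} recalls the controllers. Section~\ref{conv} proves
the theorem, Section~\ref{example} works out an example, and
Section~\ref{concl} concludes.

\section{Problem Statement}\label{problem}

\subsection{Notations}

There are $n$ agents in $\mathbb{R}^d$, $d\ge2$. Agents $1,\dots,m$ are leaders
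and the others are followers. Agent $i$ has position $p_i$, dynamics
$\dot p_i=u_i$, and position estimate $\hat p_i$. For a leader, $\hat p_i=p_i$.
We write $\|\cdot\|$ for the Euclidean norm. For a fixed $\alpha\in(0,1)$, called
$a_3$ in \cite{fang}, the map $\sig$ applies $z\mapsto\sgn(z)|z|^\alpha$ to each
coordinate of a vector.

The agents communicate over a multi-layer $d\!+\!1$-rooted graph
\cite[Definition~1]{fang}. We need only one property of such a graph: every
neighbor of a follower has a smaller index than that follower. Each follower
$i$ uses $d+1$ selected neighbors in its control law, and we denote their set by
$\mathcal{N}_i\subseteq\{1,\dots,i-1\}$. All sums over $j$ run over
$\mathcal{N}_i$.

\subsection{Target Formation and Control Objective}

Given constant nominal positions $r_1,\dots,r_n$, the target of agent $i$ is
\begin{equation}\label{target}
p_i^*(t)=\beta(t)Q(t)r_i+\delta(t),
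\end{equation}
with scale $\beta(t)\in\mathbb{R}$, rotation $Q(t)\in SO(d)$, and translation
$\delta(t)\in\mathbb{R}^d$. These parameters are available to the leaders only.

\begin{defn}
Agent $i$ is \emph{settled} at time $t$ if $\hat p_i(t)=p_i(t)=p_i^*(t)$.
\end{defn}

The objective is for all agents to be settled from some finite time on.

\section{Displacement Constraint}\label{disp}

Follower $i$ has a constant vector $(w_{ij})_j\ne0$ and a time-varying vector
$(h_{ij})_j\ne0$ that satisfy the displacement constraints
\begin{equation}\label{constraint}
\sum_j w_{ij}(r_j-r_i)=0,\qquad \sum_j h_{ij}(p_j-p_i)=0 .
\end{equation}
The second vector is computed from relative positions, distances, bearings,
angles, or ratios of distances. As in the theorem of \cite{fang}, it is taken to
be exact, and the type of sensor plays no further role. Put
\[
w_{ii}=\sum_j w_{ij},\quad h_{ii}=\sum_j h_{ij},\quad
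\lambda_{ij}=\frac{w_{ij}}{w_{ii}},\quad \mu_{ij}=\frac{h_{ij}}{h_{ii}} .
\]

\begin{assumption}\label{ass}
For each follower $i$, the $d+1$ points $r_j$, $j\in\mathcal{N}_i$, do not lie
on a hyperplane, that is, they are affinely independent. The targets $p_i^*$ are
differentiable, and $\beta(t)\ne0$ for all $t$.
\end{assumption}

\begin{remark}
This is Assumption~1 of \cite{fang} together with $\beta\ne0$, which is used
there to obtain $h_{ii}\neq0$. If $\beta(t)=0$ and the neighbors are on target,
then \eqref{constraint} reads $h_{ii}(\delta-p_i)=0$. The controller divides by
$h_{ii}$, so it is then undefined whenever $p_i\ne\delta$.
\end{remark}

\begin{lemma}\label{geo}
Under Assumption~\ref{ass}, every follower $i$ has $w_{ii}\ne0$ and
\begin{equation}\label{bary1}
p_i^*=\sum_j\lambda_{ij}p_j^* .
\end{equation}
Whenever $p_j=p_j^*$ for all $j\in\mathcal{N}_i$, we have $h_{ii}\ne0$, and the
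$\mu_{ij}$ are the barycentric coordinates of $p_i$:
\begin{equation}\label{bary2}
p_i=\sum_j\mu_{ij}p_j,\qquad \sum_j\mu_{ij}=1 .
\end{equation}
\end{lemma}

\begin{proof}
If the coefficients of a constraint in \eqref{constraint} sum to zero, the
constraint is an affine dependence among the neighbors. Hence $w_{ii}\ne0$, and
$r_i=\sum_j\lambda_{ij}r_j$ with $\sum_j\lambda_{ij}=1$. The invertible affine
map \eqref{target} preserves affine combinations, which gives \eqref{bary1}. It
also preserves affine independence, which gives $h_{ii}\ne0$ and \eqref{bary2}.
\end{proof}

\section{Maneuvering Mode and Maintaining Mode}\label{modes}

Define the reference point $q_i=p_i^*$ for a leader and
$q_i=\sum_j\lambda_{ij}\hat p_j$ for a follower. The error of agent $i$ is
$e_i=(\bar e_i,\hat e_i)\in\mathbb{R}^{2d}$, where
\begin{equation}
\bar e_i=p_i-q_i,\qquad \hat e_i=\hat p_i-p_i .
\end{equation}
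We also write $s_i=\bar e_i+\hat e_i=\hat p_i-q_i$ and $\phi(x)=x+\sig(x)$.

With gains $a_1,a_2,a_4>0$, the controllers (43), (45), and (47) of \cite{fang}
read as follows. A leader applies
\begin{equation}\label{leader}
u_i=\dot q_i-a_1s_i-a_2\sig(s_i).
\end{equation}
A follower in the \emph{maintaining mode} applies
\begin{equation}\label{maintain}
u_i=\dot q_i-a_1s_i,\qquad \dot{\hat p}_i=u_i-a_1s_i .
\end{equation}
A follower in the \emph{maneuvering mode} applies
\begin{equation}\label{maneuver}
\begin{gathered}
u_i=\dot q_i+\phi(\eta_i),\qquad \dot{\hat p}_i=u_i+\phi(\eta_i+\sigma_i),\\
\eta_i=-a_2s_i,\qquad
\sigma_i=a_4\Big(\sum_j\mu_{ij}\hat p_j-\hat p_i\Big).
\end{gathered}
\end{equation}

\begin{defn}\label{mode}
Follower $i$ is in the maneuvering mode when all agents in $\mathcal{N}_i$ are
settled, and in the maintaining mode otherwise.
\end{defn}

\begin{remark}\label{reading}
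Definitions 6 and 7 of \cite{fang} speak only of the neighbors' positions.
However, the arrival test (38) and the error equation (48) of that paper also
require $\hat p_j=p_j$, as Definition~\ref{mode} does. Corollary~\ref{rules}
covers the positions-only wording. It also covers the rule in which a neighbor
counts only once it has passed the test itself, so that a follower waits for all
its ancestors in the graph.
\end{remark}

A \emph{solution} is a trajectory along which $p_i-p_i^*$ and $\hat p_i-p_i^*$
are locally absolutely continuous and the differential equations hold almost
everywhere (a.e.). By \eqref{bary1}, each $e_i$ is then locally absolutely
continuous. Uniqueness of solutions will not be needed.

\section{Convergence Analysis for the Agents}\label{conv}

\subsection{Error Decay of a Single Agent}

\begin{lemma}\label{decay}
Under Assumption~\ref{ass} and Definition~\ref{mode}, every $\|e_i\|$ is
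nonincreasing. Moreover, there is a constant $c>0$, depending only on
$a_2,a_4,\alpha,d$, such that
\begin{equation}\label{rate}
e_i^T\dot e_i\le-c\,\|e_i\|^{1+\alpha}
\end{equation}
at almost all times at which agent $i$ is a leader or is maneuvering.
\end{lemma}

\begin{proof}
We drop the index $i$. Put $b=a_4/a_2$ and, for $e\in\mathbb{R}^{2d}$,
\begin{align}
G(e)&=\bar e^{\,T}\sig(s)+\hat e^T\sig(s+b\hat e)\notag\\
&=s^T\sig(s)+\hat e^T\big[\sig(s+b\hat e)-\sig(s)\big].\label{key}
\end{align}
Since $\sig$ is strictly increasing in each coordinate, both terms in
\eqref{key} are nonnegative. The first vanishes only if $s=0$, and the second
only if $\hat e=0$. Thus the continuous function $G$ has a minimum $g>0$ on the
unit sphere, and by homogeneity
\begin{equation}\label{sphere}
G(e)\ge g\,\|e\|^{1+\alpha}.
\end{equation}

Now $\dot{\bar e}=u-\dot q$ and $\dot{\hat e}=\dot{\hat p}-u$. A leader has
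$\hat e=0$. A maneuvering follower has $\sigma=-a_4\hat e$ by \eqref{bary2},
because its neighbors are settled. Substituting \eqref{leader},
\eqref{maintain}, and \eqref{maneuver} gives
\[
-e^T\dot e=
\begin{cases}
a_1\|s\|^2+a_2G(e), & \text{leader},\\
a_1\|s\|^2, & \text{maintaining},\\
a_2\|s\|^2+a_4\|\hat e\|^2+a_2^\alpha G(e), & \text{maneuvering}.
\end{cases}
\]
All three expressions are nonnegative, and \eqref{sphere} gives \eqref{rate}
with $c=g\min\{a_2,a_2^\alpha\}$.
\end{proof}

\subsection{Convergence of the Network}

\begin{theorem}\label{main}
Let Assumption~\ref{ass} hold, and let agents on a multi-layer $d\!+\!1$-rooted
graph apply \eqref{leader}--\eqref{maneuver} with the modes of
Definition~\ref{mode}. For any initial positions and estimates, a solution
exists and every solution extends to $[0,\infty)$. Along every solution, all
agents are settled for all $t\ge T$, where
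\begin{equation}\label{time}
T=\frac{1}{(1-\alpha)c}\sum_{i=1}^n\|e_i(0)\|^{1-\alpha}.
\end{equation}
\end{theorem}

\begin{proof}
Existence and extension are routine and are verified in Lemma~\ref{exist} of the
Appendix. Fix a solution and let
\[
W=\sum_{i=1}^n\|e_i\|^{1-\alpha}.
\]
Each term is nonincreasing by Lemma~\ref{decay}. At a time when all agents are
settled, \eqref{bary1} gives $W=0$.

At any other time, let $k$ be the smallest index of an unsettled agent. Either
$k$ is a leader, or its neighbors are settled and it is maneuvering. In both
cases $q_k=p_k^*$, by definition or by \eqref{bary1}. Since $k$ is unsettled, it
follows that $e_k\ne0$, so $W>0$. At almost all such times, \eqref{rate} gives
\[
\dot W\le\frac{d}{dt}\|e_k\|^{1-\alpha}
=(1-\alpha)\frac{e_k^T\dot e_k}{\|e_k\|^{1+\alpha}}\le-(1-\alpha)c .
\]

Suppose that some agent is unsettled at time $\tau$. Then $W>0$ throughout
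$[0,\tau]$, so the last inequality holds a.e.\ on this interval. A nonincreasing
function $f$ is differentiable a.e.\ and satisfies
$f(\tau)\le f(0)+\int_0^\tau\dot f$ \cite[Ch.~5]{royden}. Therefore
\[
0<W(\tau)\le W(0)-(1-\alpha)c\,\tau,
\]
that is, $\tau<T$.
\end{proof}

\begin{defn}\label{adm}
A switching rule is \emph{admissible} if the mode of each follower $i$ is a
Borel function of time and of the current states of agents $1,\dots,i-1$, and
\begin{enumerate}[(i)]
\item it maneuvers only if $p_j=p_j^*$ for all $j\in\mathcal{N}_i$;
\item it maneuvers whenever agents $1,\dots,i-1$ are all settled.
\end{enumerate}
\end{defn}

The rule of Definition~\ref{mode} and both rules in Remark~\ref{reading} are
admissible.

\begin{corollary}\label{rules}
Under any admissible rule, Theorem~\ref{main} remains true with \eqref{time}
replaced by some finite time depending on the solution.
\end{corollary}

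\begin{proof}
Lemma~\ref{exist} covers existence and extension. Suppose that agents
$1,\dots,i-1$ are settled for all $t\ge t_0$, which is vacuous for $i=1$. By
(ii), the rule agrees with Definition~\ref{mode} for agents $1,\dots,i$ on
$[t_0,\infty)$. These agents do not depend on the others, so the proof of
Theorem~\ref{main} applies to them with initial time $t_0$. Hence agent $i$ is
also settled from some finite time on, and induction on $i$ finishes the proof.
\end{proof}

\section{Example}\label{example}

We evaluate \eqref{time} by hand for the planar formation of
\cite[Sec.~VI]{fang}. It has leaders $1,2,3$ and followers $4,5$, with
\[
q_4=-\hat p_1+\tfrac32\hat p_2+\tfrac12\hat p_3,\qquad
q_5=-\hat p_2+\hat p_3+\hat p_4 .
\]
Take $a_1=a_2=1$, $a_4=2$, and $\alpha=\frac12$. The estimate \eqref{explicit}
in the Appendix gives $c\ge\frac18$. Let leader $1$ start at $p_1^*(0)+v$ with
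$v=[1,0]^T$, and let all other agents start settled. Then
$\|e_1(0)\|=\|e_4(0)\|=1$ and the other errors are zero. Hence $T\le32$ for every
target maneuver allowed by Assumption~\ref{ass}.

Here follower $5$ begins in the maneuvering mode. However,
$p_4-p_4^*=\bar e_4-\bar e_1$ has initial derivative $-v+2v=v$. Follower $4$
therefore leaves its target, and follower $5$ falls back to the maintaining
mode. Such reversals require no separate treatment in the proof of
Theorem~\ref{main}.

\section{Conclusion}\label{concl}

The convergence theorem of \cite{fang} follows from two facts. Under the rule of
Definition~\ref{mode}, no agent's error norm ever increases, and the error of
the first unsettled agent always decays at a finite-time rate. The first fact
and the rate both come from the identity \eqref{key}. Summing powers of the
norms then gives convergence of the network and a bound on its settling time.

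\section{Appendix}

\subsection{Existence of Solutions}

We use Carath\'eodory's theorem \cite[Sec.~I.5]{hale}, combined with Gronwall's
inequality, in the following form. Let $F(t,x)$ be measurable in $t$, continuous
in $x$, and bounded in norm by $C(1+\|x\|)$ on each bounded time interval, where
$C$ may depend on the interval. Then $\dot x=F(t,x)$ has a locally absolutely
continuous solution from every initial value, and every such solution extends to
$[0,\infty)$.

\begin{lemma}\label{exist}
Under Assumption~\ref{ass} and any admissible rule, the closed loop has a
solution from every initial state, and every solution extends to $[0,\infty)$.
\end{lemma}

\begin{proof}
We construct, or extend, the trajectories in the order of their indices. Once
agents $1,\dots,i-1$ are defined on $[0,\infty)$, the point $q_i$ is a known
continuous function of time, and the mode of agent $i$ is a known measurable
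one. The equations of agent $i$ then take the form $\dot e_i=F(t,e_i)$.

Since $\|\sig(x)\|\le\sqrt d+\|x\|$, the conditions on $F$ are clear except for
the term $\sigma_i$ in \eqref{maneuver}. At maneuvering times, \eqref{bary2}
gives
\[
\sigma_i=-a_4\hat e_i+a_4\sum_j\mu_{ij}\hat e_j .
\]
The $\mu_{ij}$ are the barycentric coordinates of $q_i(t)+\bar e_i$ with respect
to the affinely independent points $p_j^*(t)$. Thus $\sigma_i$ is an affine
function of $e_i$ whose coefficients are restrictions of continuous functions on
$[0,\infty)$, and the theorem above applies. By \eqref{bary1}, the resulting
$p_i-p_i^*$ and $\hat p_i-p_i^*$ are locally absolutely continuous.
\end{proof}

\subsection{An Explicit Constant}

The proof needs only $g>0$, but a lower bound is useful for evaluating
\eqref{time}. Let $\|e\|=1$ and $R=2+b$. All coordinates of $s$ and $s+b\hat e$
lie in $[-R,R]$, where the difference quotients of $\sig$ are at least
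$\alpha R^{\alpha-1}$. So \eqref{key} gives $G(e)\ge\alpha R^{\alpha-1}S$ with
$S=\|s\|^2+b\|\hat e\|^2$. By the Cauchy--Schwarz inequality,
\[
1=\|s-\hat e\|^2+\|\hat e\|^2\le(1+1/b)S+S/b=RS/b .
\]
Consequently
\begin{equation}\label{explicit}
g\ge\alpha\,b\,(2+b)^{\alpha-2}.
\end{equation}

\begin{thebibliography}{99}

\bibitem{khan} U.~A. Khan, S.~Kar, and J.~M.~F. Moura, ``Distributed sensor
localization in random environments using minimal number of anchor nodes,''
\emph{IEEE Trans. Signal Process.}, vol.~57, no.~5, pp.~2000--2016, 2009.

\bibitem{diao} Y.~Diao, Z.~Lin, and M.~Fu, ``A barycentric coordinate based
distributed localization algorithm for sensor networks,'' \emph{IEEE Trans.
Signal Process.}, vol.~62, no.~18, pp.~4760--4771, 2014.

\bibitem{lin} Z.~Lin, L.~Wang, Z.~Chen, M.~Fu, and Z.~Han, ``Necessary and
sufficient graphical conditions for affine formation control,'' \emph{IEEE
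Trans. Autom. Control}, vol.~61, no.~10, pp.~2877--2891, 2016.

\bibitem{zhao} S.~Zhao, ``Affine formation maneuver control of multiagent
systems,'' \emph{IEEE Trans. Autom. Control}, vol.~63, no.~12, pp.~4140--4155,
2018.

\bibitem{han} Z.~Han, K.~Guo, L.~Xie, and Z.~Lin, ``Integrated relative
localization and leader--follower formation control,'' \emph{IEEE Trans. Autom.
Control}, vol.~64, no.~1, pp.~20--34, 2019.

\bibitem{fang} X.~Fang, L.~Xie, and X.~Li, ``Integrated
relative-measurement-based network localization and formation maneuver
control,'' \emph{IEEE Trans. Autom. Control}, vol.~69, pp.~1906--1913, 2024.
Extended version: arXiv:2310.18801.

\bibitem{trinh} M.~H. Trinh and H.-S. Ahn, ``Finite-time bearing-based maneuver
of acyclic leader-follower formations,'' arXiv:2106.00951, 2021.

\bibitem{vu} D.~V. Vu, M.~H. Trinh, and H.-S. Ahn, ``Distance-based formation
tracking with unknown bounded reference velocities,'' arXiv:2003.14353, 2020.

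\bibitem{complex} X.~Fang, L.~Xie, and X.~Li, ``Distributed localization in
dynamic networks via complex Laplacian,'' arXiv:2312.10989, 2023.

\bibitem{lephan} N.-M. Le-Phan, Z.~Lyu, and L.~Xie, ``Resilient
angle-constrained formation control and localization under DoS attacks (extended
version),'' arXiv:2610.19824, 2026.

\bibitem{liberzon} D.~Liberzon, \emph{Switching in Systems and Control}.
Boston, MA: Birkh\"auser, 2003.

\bibitem{bhat05} S.~P. Bhat and D.~S. Bernstein, ``Geometric homogeneity with
applications to finite-time stability,'' \emph{Math. Control Signals Syst.},
vol.~17, pp.~101--127, 2005.

\bibitem{bhat00} S.~P. Bhat and D.~S. Bernstein, ``Finite-time stability of
continuous autonomous systems,'' \emph{SIAM J. Control Optim.}, vol.~38, no.~3,
pp.~751--766, 2000.

\bibitem{garg} K.~Garg and D.~Panagou, ``Finite-time stability of switched and
hybrid systems with unstable modes,'' arXiv:1901.08513, 2019.

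\bibitem{royden} H.~L. Royden, \emph{Real Analysis}, 3rd~ed. New York:
Macmillan, 1988.

\bibitem{hale} J.~K. Hale, \emph{Ordinary Differential Equations}, 2nd~ed.
Huntington, NY: Krieger, 1980.

\end{thebibliography}

\end{document}
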